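\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\bar{\mathcal Z}}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}

\title{Approximate perfect equilibria of mean-field games\\ among large teams with frequent decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider general-sum games among teams with mean-field sharing, in which the agents of a team use identical control laws and randomize independently. Such games need not have an equilibrium. We study finite-state Lipschitz models in which a unit time interval is divided into $T$ steps, an agent changes state with probability $O(1/T)$ per step, and each team has at least $N$ agents. We prove that every such game has an $\varepsilon$-subgame-perfect Team-Nash equilibrium, where $\varepsilon\to0$ as $T\to\infty$ and $T\log N/N\to0$. It is computed from a turn-based infinite-population dynamic program with no fixed-point step. Under a regularity condition on action costs, $\varepsilon=O(1/T)$ for $N\ge T^4$, and this order is optimal. If three teams can always influence their own mean fields and $N$ exceeds a power of $T$, the equilibrium can be taken to be Markov. Finally, suppose that running costs are revealed by the motion of the mean field, that two teams can always influence their mean fields, and that $N$ exceeds a power of $T$. Then the set of approximate equilibrium costs converges to a compact convex set. The limit is the same as for centralized teams with a coarse correlation device.
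\end{abstract}

\section{Introduction}

Ride-sharing fleets, demand aggregators and radio networks consist of many agents who cooperate with each other and compete with other such groups. Subramanian, Kumar and Mahajan~\cite{SKM} model these systems as \emph{mean-field games among teams}. Each agent sees its own state and the empirical distribution of states (the mean field) of every team. The agents of a team use the same control law and randomize independently. The solution concept of~\cite{SKM} is the mean-field Markov perfect equilibrium (MF-MPE), a refinement of Team-Nash equilibrium~\cite{Tang}. Their approximation theorem says that if the infinite-population game has a Markov perfect equilibrium with Lipschitz values, then it is an approximate equilibrium of the game among large teams.

This leaves open whether there is an equilibrium to compute. For an illustration, let one team try to match the mean field of a second team, which tries to get away. Independent randomization averages out, so the next move of either team can be predicted from its strategy. The pursuer can copy the evader, and the evader can dodge the pursuer. Hence no strategy profile is an equilibrium when the teams are large.

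In this example the gain from deviating is the distance that a mean field travels in one step. That distance is small when teams revise their decisions often compared with the rate at which agents change state. It is natural to ask whether frequent decisions always restore equilibrium. For zero-sum games with costs that do not depend on actions, one can argue through continuity of the value. In general-sum games, equilibrium values are discontinuous: a team that is nearly indifferent between two plans can change the costs of the others by a constant. A small step can therefore have a large effect.

We show that frequent decisions are nevertheless enough for large teams. Let $T$ be the number of steps in a unit time interval and $N$ the size of the smallest team. For finite-state models with Lipschitz data, the results are as follows.
\begin{itemize}
\item An $\varepsilon$-perfect Team-Nash equilibrium in identical, independently randomized strategies exists, with $\varepsilon\to0$ as $T\to\infty$ and $T\log N/N\to0$ (Theorem~\ref{thm:exist}). The guarantee holds after every history and against fully centralized deviations. Under a regularity condition on action costs, $\varepsilon=O(1/T)$ for $N\ge T^4$. This order cannot be improved (Proposition~\ref{prop:lower}).
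\item If at least three teams can always influence their own mean fields and $N$ is at least a suitable power of $T$, then an approximate MF-MPE exists (Theorem~\ref{thm:markov}).
\item Suppose that running costs are revealed by the motion of the mean field, as they are when they do not depend on actions. Suppose also that two teams can always influence their mean fields and that $N$ is at least a suitable power of $T$. Then we determine the limit of the whole set of approximate perfect equilibrium costs (Theorem~\ref{thm:limit}). Centralized information, non-identical strategies, shared randomness and even coarse correlation across teams add nothing to it. With three such teams, the restriction to Markov strategies removes nothing from it.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} states the model. Section~\ref{sec:exist} constructs the equilibria, Section~\ref{sec:limit} describes the set of equilibrium costs, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

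\section{Literature overview}\label{sec:lit}

Guan, Afshari and Tsiotras~\cite{Guan} study zero-sum games between two large teams with mean-field sharing. They show that an equilibrium may not exist, and they approximate the upper and lower values separately. Proposition~\ref{prop:lower} is a quantitative form of their observation. Our other results concern general-sum games.

Shao, Shen and Lauri\`ere~\cite{Shao} show that an infinite-population equilibrium in Lipschitz policies is an approximate finite-population equilibrium, under a condition on the discount factor. As in~\cite{SKM}, the equilibrium is assumed to exist. Lambrecht and Lauri\`ere~\cite{LL} prove existence for a class of infinite-population games in which each team has its own shared randomness. Sanjari, Saldi and Y\"uksel~\cite{Sanjari} obtain symmetric, independently randomized equilibria in the mean-field limit of exchangeable games among teams, under a different information structure. We treat finite teams that react to each other's mean fields and have no shared randomness, and we require perfection.

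As the step size vanishes, the infinite-population model becomes a differential game with separated controls. In zero-sum games of this kind the order of moves is immaterial~\cite{Friedman}. In general-sum games, Nash equilibria can be built from threats that need not be credible~\cite{THL}, while the Hamilton--Jacobi system for feedback equilibria is generically ill posed~\cite{Bressan}. We borrow from Krasovskii and Subbotin~\cite{KS} the idea of steering a system along an auxiliary \emph{guide}. The closest work is that of Averboukh. He uses guides to obtain two-player equilibria valid from every initial position~\cite{Av13}, approximate equilibria with an exogenous public signal~\cite{Av17}, and near-optimal strategies in zero-sum particle games~\cite{Av14}. Our construction rests on a different rule for coupling the guide to the system (Section~\ref{sec:road}). It gives optimality after every history, with noisy observations and unobserved actions.

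We also use backward induction~\cite{Kuhn}, set-valued dynamic programming~\cite{APS} and jointly controlled lotteries~\cite{AM}. The idea of storing history in small perturbations of current play, and reading it by majority, appears in work on repeated games with one-period memory~\cite{BCS}.

\section{Model and problem formulation}\label{sec:model}

\subsection{Games among teams with frequent decisions}

\paragraph{States and actions.}
Team $k\in\{1,\dots,K\}$ has $N^{(k)}$ agents, a finite state space $\cS^{(k)}=\{1,\dots,|\cS^{(k)}|\}$ and a finite action space $\cA^{(k)}$. Let $N=\min_kN^{(k)}\ge2$. Agent $i$ has state $S^i_t$ and action $A^i_t$. The mean field $Z^{(k)}_t$ is the empirical distribution of the states of team $k$. Thus $Z_t=(Z^{(k)}_t)_k$ lies in $\cZ=\prod_k\Delta(\cS^{(k)})$. We write $\|\cdot\|$ for the $\ell_1$ norm.

\paragraph{Dynamics.}
There are $T$ steps of length $h=1/T$. Initial states are independent, with law $P_0^{(k)}$ in team $k$, and $P_0=(P_0^{(k)})_k$. Given the past and the current actions, agents move independently. An agent of team $k$ moves according to
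\[
P^{(k)}(s'\mid s,a,z)=\mathbf 1\{s'=s\}+h\,\Lambda^{(k)}(s'\mid s,a,z),
\]
where the rates $\Lambda^{(k)}(s'\mid s,a,z)$ are nonnegative for $s'\ne s$ and sum to zero over $s'$.

\paragraph{Costs.}
The cost of team $k$ from time $t$ onwards is
\begin{equation}\label{eq:cost}
\sum_{n=t}^T\frac{h}{N^{(k)}}\sum_{i\text{ in team }k}c^{(k)}(S^i_n,A^i_n,Z_n)+g^{(k)}(Z_{T+1}).
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{as:lip}
The functions $\Lambda^{(k)}$, $c^{(k)}$ and $g^{(k)}$ are Lipschitz in $z\in\cZ$. They do not depend on $T$ or on the team sizes.
\end{assumption}

\paragraph{Information and control laws.}
As in~\cite{SKM}, the agents of team $k$ draw their actions independently, with $A^i_t\sim\pi^{(k)}_t(S^i_t,Z_{1:t})$. Equivalently, the team chooses a \emph{prescription} $\gamma\colon\cS^{(k)}\to\Delta(\cA^{(k)})$ as a deterministic function of $Z_{1:t}$. The word \emph{profile} always refers to strategies of this form. A profile is \emph{Markov} if the prescriptions depend only on $(t,Z_t)$.

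A prescription determines the mean velocity and the mean running cost
\begin{align*}
f^{(k)}(z,\gamma)&=\sum_{s,a}z^{(k)}(s)\gamma(a\mid s)\Lambda^{(k)}(\cdot\mid s,a,z),\\
\ell^{(k)}(z,\gamma)&=\sum_{s,a}z^{(k)}(s)\gamma(a\mid s)c^{(k)}(s,a,z).
\end{align*}
Both are affine in $\gamma$. For a tuple $w$ of prescriptions, let $f(z,w)=(f^{(k)}(z,w^{(k)}))_k$. The distance between two prescriptions is $\max_s\|\gamma(\cdot\mid s)-\gamma'(\cdot\mid s)\|$. Fix $L\ge1$ that bounds the norms and the Lipschitz constants of all $\Lambda^{(k)},c^{(k)},g^{(k)},f^{(k)},\ell^{(k)}$. We take $T\ge3L$. The letters $C$ and $q$, and the constants in $O(\cdot)$, depend only on the model. They never depend on $T$ or the team sizes, and $C$ may change from line to line.

\subsection{Solution concept}

A \emph{history} at time $t$ lists the states of all agents up to time $t$ and their actions before time $t$. Histories of probability zero are included. A \emph{centralized deviation} of team $k$ chooses the joint action of its agents at each time as an arbitrary randomized function of the history.

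\begin{definition}
A profile is an \emph{$\varepsilon$-perfect Team-Nash equilibrium} if, after every history, no centralized deviation of one team lowers the expectation of its cost~\eqref{eq:cost} by more than $\varepsilon$. If the profile is Markov, it is an \emph{$\varepsilon$-MF-MPE}.
\end{definition}

The tolerance $\varepsilon$ bounds the total gain from deviating at any number of steps. Centralized deviations include the identical, independently randomized deviations allowed in~\cite{SKM}.

\subsection{Salient features of the model}

\paragraph{Actions are hidden.}
Different prescriptions can produce the same velocity at different costs, so a team may save effort without being noticed. Our existence results allow this. The sharper results use one of the following conditions, for all $k,z,\gamma,\gamma'$ and some constant $H$.

\begin{assumption}[Regular action costs]\label{as:reg}
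There is a prescription $\gamma''$ with $f^{(k)}(z,\gamma'')=f^{(k)}(z,\gamma')$ and
$\ell^{(k)}(z,\gamma'')\le\ell^{(k)}(z,\gamma)+H\|f^{(k)}(z,\gamma)-f^{(k)}(z,\gamma')\|$.
\end{assumption}

\begin{assumption}[Revealed costs]\label{as:rev}
$|\ell^{(k)}(z,\gamma)-\ell^{(k)}(z,\gamma')|\le H\|f^{(k)}(z,\gamma)-f^{(k)}(z,\gamma')\|$.
\end{assumption}

Assumption~\ref{as:rev} implies Assumption~\ref{as:reg}. It holds when costs do not depend on actions, as in~\cite{Guan}. Assumption~\ref{as:reg} holds for arbitrary costs if the rates have the form $\Lambda_0(\cdot\mid s,z)+\Lambda_1(\cdot\mid s,a)$. In that case the frequencies $z^{(k)}(s)\gamma(a\mid s)$ that produce a given velocity form a set $\{\mu\ge0:A\mu=b\}$ with a fixed matrix $A$. By Hoffman's theorem~\cite{Hoffman}, such sets are Lipschitz in $b$ in the Hausdorff metric wherever they are nonempty.

\paragraph{A team may have no control.}
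We call team $k$ \emph{responsive} if $f^{(k)}(z,\cdot)$ is nonconstant for every $z\in\cZ$. It suffices that, for every $s$ and $z$, two actions have different rates. By compactness there is $\rho>0$ such that the range of $f^{(k)}(z,\cdot)$ has diameter at least $\rho$, for all $z$ and all responsive teams.

\paragraph{An error of order $1/T$ is unavoidable.}

\begin{proposition}\label{prop:lower}
There is a model with two responsive teams and no running costs in which every $\varepsilon$-perfect Team-Nash equilibrium has $\varepsilon\ge\frac1{4T}-\frac1{\sqrt{2N}}$.
\end{proposition}

\begin{proof}
Each team has states and actions $\{1,2\}$, and all agents start in state 1. An agent choosing action $a$ moves to state $a$ with probability $h$ and otherwise stays. Let $\Xi_t=Z^{(1)}_t(2)-Z^{(2)}_t(2)$. Team 1 pays $|\Xi_{T+1}|$ and team 2 pays $-|\Xi_{T+1}|$. If $\alpha^{(k)}_t$ is the expected fraction of team $k$ choosing action 2 given $Z_{1:t}$, then
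\[
\E[\Xi_{t+1}\mid Z_{1:t}]=(1-h)\Xi_t+h(\alpha^{(1)}_t-\alpha^{(2)}_t),\qquad
\operatorname{Var}(\Xi_{t+1}\mid Z_{1:t})\le2h/N .
\]
Let $J$ be the equilibrium cost of team 1. By choosing $\alpha^{(1)}_t=\alpha^{(2)}_t$ at all times, team 1 obtains $\E\,\Xi_{T+1}^2\le2/N$. Hence $J\le\sqrt{2/N}+\varepsilon$. By choosing $\alpha^{(2)}_T\in\{0,1\}$, team 2 obtains $|\E[\Xi_{T+1}\mid Z_{1:T}]|\ge h/2$. Hence $J\ge h/2-\varepsilon$.
\end{proof}

The proof is unchanged if further responsive teams with no influence on these two are added.

\section{Existence of approximate perfect equilibria}\label{sec:exist}

\subsection{Road map}\label{sec:road}

If the teams moved in turn, backward induction would give an equilibrium in deterministic prescriptions. That solution cannot be used directly with simultaneous moves, because it relies on later movers answering a deviation within the same step. We therefore let the agents simulate the turn-based infinite-population game, which we call a guide. Each team holds one \emph{pending} move, which it has made in the guide but not yet in the real game.
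\begin{itemize}
\item If a team carries out its pending move, the guide makes the team's next equilibrium move for it. This becomes the new pending move.
\item If the team does something else, what it did is entered as its next move in the guide, and \emph{its pending move stays pending}.
\end{itemize}
Under this rule, the real moves of a team and its moves in the guide differ only by the position of the pending moves. The two mean fields stay close however often the team deviates. A unilateral deviation in the real game becomes a unilateral deviation in the guide, where it does not pay. We never compare equilibrium values at two nearby states, so their discontinuities do no harm.

In the finite game, moves must be inferred from noisy increments of the mean field. We test each increment separately. A cumulative test would create histories on the verge of a false alarm, at which perfection could fail.

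\subsection{Grids and relaxed costs}

Fix a finite set $\cY\subset\cZ$ and a rounding map $z\mapsto[z]\in\cY$ with $\|[z]-z\|\le h^2$. Fix a finite $h$-net $\cP^{(k)}$ of the prescriptions of team $k$, and let $\cP=\prod_k\cP^{(k)}$. We choose these sets to have size polynomial in $T$. Put
\[
\eta=\frac1T+\sqrt{\frac{T\log N}{N}},\qquad \sigma=C_1\eta,
\]
where $C_1\ge L$ is the constant of Lemma~\ref{lem:conc}. Total costs lie in $[-2L,2L]$, so all our error bounds are trivial unless $\eta$ is small. In the constructions we therefore assume $\sigma\le\min\{e^{-2},\sqrt\eta\}$.

To deal with hidden actions, we charge a team the least cost of approximately producing a given velocity:
\begin{equation}\label{eq:phi}
\phi^{(k)}_t(z,w)=\min\bigl\{\ell^{(k)}(z,\gamma):\|f^{(k)}(z,\gamma)-f^{(k)}(z,w)\|\le\tau_t\bigr\}.
\end{equation}
We use one of two schedules for the slack $\tau_t$ and an associated constant $R_t$.
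\begin{itemize}
\item[(I)] Under Assumption~\ref{as:reg}: $\tau_t=0$ and $R_t=H$.
\item[(II)] In general: $\tau_t=\kappa\sigma(1+\kappa h)^{t-1}$ and $R_t=2L/\tau_t$, where $\kappa=\frac12\log(1/\sigma)$.
\end{itemize}
In both cases define
\[
d_t=\sigma+h\sum_{n<t}\tau_n,\qquad
\Theta=d_{T+1}+h\sum_{t=1}^TR_t\,(d_t+\tau_{t+1}-\tau_t).
\]
Note that $\Theta\ge\sigma\ge h$. Under (I), $\Theta=(1+H)\sigma$. Under (II), $d_t=\tau_t/\kappa$, so $\Theta\le\sigma e^\kappa+2L/\kappa+2L\kappa h$. Hence
\begin{equation}\label{eq:Theta}
\Theta\le C\eta\ \text{ under (I)},\qquad \Theta\le C/\log(1/\eta)\ \text{ under (II)}.
\end{equation}

\begin{lemma}\label{lem:phi}
For each team (whose index we omit) and each $r\ge0$:
\begin{enumerate}
\item[(a)] if $\|f(z,\gamma)-f(z,w)\|\le\tau_t+r$, then $\ell(z,\gamma)\ge\phi_t(z,w)-R_tr$;
\item[(b)] $|\phi_t(z,w)-\phi_t(z',w)|\le L(1+2R_t)\|z-z'\|$;
\item[(c)] $|\phi_{t+1}(z,w)-\phi_t(z,w)|\le R_t(\tau_{t+1}-\tau_t)$.
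\end{enumerate}
\end{lemma}

\begin{proof}
Under (I), part (a) follows from Assumption~\ref{as:reg}. Under (II), the prescription $(\tau_t\gamma+rw)/(\tau_t+r)$ is feasible in~\eqref{eq:phi} and costs at most $\ell(z,\gamma)+2Lr/\tau_t$. For (b), apply (a) at $z'$ to the minimizer at $z$, with $r=2L\|z-z'\|$, and then exchange $z$ and $z'$. For (c), note that $\phi_{t+1}\le\phi_t$ and apply (a) to the minimizer for $t+1$.
\end{proof}

\subsection{A turn-based game between virtual players}

We first state what we need from a guide, in a form that will also serve in Section~\ref{sec:limit}. A \emph{node} is a triple $\nu=(y,V,W)$ with $y\in\cY$, $V,W\in[-3L,3L]^K$ and $V^{(k)}\le W^{(k)}+h$ for all $k$. Here $V^{(k)}$ is the cost promised to team $k$, and $W^{(k)}$ is a lower bound on its cost if it deviates. An \emph{instruction} is either $\emptyset$ or a pair $(k,b)$ with $b\in\cP^{(k)}$.

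\begin{definition}\label{def:guide}
Fix a constant $C_0$. A node $(y,V,W)$ is \emph{supported at time $t$} by a finite set $\cG'$ of nodes if, for each instruction $o$, there is a distribution of $w\in\cP$ and $(y',V',W')\in\cG'$ with the following properties for every $k$.
\begin{enumerate}
\item[(G1)] Almost surely $\|y'-y-hf(y,w)\|\le C_0h^2$, and $w^{(k)}=b$ if $o=(k,b)$.
\item[(G2)] If $o=\emptyset$, then $\bigl|\E[h\phi^{(k)}_t(y,w^{(k)})+V'^{(k)}]-V^{(k)}\bigr|\le C_0h^2$.
\item[(G3)] If $o=\emptyset$ or $o=(k,b)$, then $\E[h\phi^{(k)}_t(y,w^{(k)})+W'^{(k)}]\ge W^{(k)}-C_0h^2$.
\end{enumerate}
A \emph{guide} consists of finite sets $\cG_1,\dots,\cG_{T+1}$ of nodes, and of distributions by which each node of $\cG_t$ is supported at time $t$ by $\cG_{t+1}$, such that:
\begin{enumerate}
\item[(G4)] At each node of $\cG_{T+1}$, both $V^{(k)}$ and $W^{(k)}$ are within $C_0h^2$ of $g^{(k)}(y)$.
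\item[(G5)] For each $t$ and each $x\in\cY$, some node of $\cG_t$ has $\|y-x\|\le h$.
\end{enumerate}
The guide has \emph{denominator} $Q$ if all its probabilities are multiples of $1/Q$. We then write its transitions as $(w,\nu')=\mathsf G_t(\nu,o,\omega)$ with $\omega$ uniform on $\mathbb Z_Q$.
\end{definition}

\begin{lemma}\label{lem:turn}
Every model has a guide with $C_0=1$, $Q=1$ and $|\cG_t|=|\cY|$.
\end{lemma}

\begin{proof}
Let $V_{T+1}(y)=(g^{(k)}(y))_k$. For $t=T,\dots,1$, $y\in\cY$ and $w\in\cP$, set
\begin{equation}\label{eq:dp1}
U^{(j)}_{t,K}(y,w)=h\phi^{(j)}_t(y,w^{(j)})+V^{(j)}_{t+1}\bigl([y+hf(y,w)]\bigr),\qquad j=1,\dots,K.
\end{equation}
For $k=K,\dots,1$, write $w^{<k}$ for the moves of teams $1,\dots,k-1$ and set
\begin{equation}\label{eq:dp2}
\beta^{(k)}_t(y,w^{<k})\in\operatorname*{argmin}_{b\in\cP^{(k)}}U^{(k)}_{t,k}(y,w^{<k},b),\qquad
U_{t,k-1}(y,w^{<k})=U_{t,k}\bigl(y,w^{<k},\beta^{(k)}_t(y,w^{<k})\bigr).
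\end{equation}
Let $V_t(y)=U_{t,0}(y)$ and $\cG_t=\{(y,V_t(y),V_t(y)):y\in\cY\}$.

Under an instruction, generate $w^{(1)},\dots,w^{(K)}$ in order using $\beta_t$, except that $w^{(k)}=b$ if the instruction is $(k,b)$. Move to the node at $[y+hf(y,w)]$. Then (G1), (G2), (G4) and (G5) are immediate, as is (G3) for $o=\emptyset$. For $o=(k,b)$, the left side of (G3) is
\[
U^{(k)}_{t,k}(y,w^{<k},b)\ge U^{(k)}_{t,k-1}(y,w^{<k})=V^{(k)}_t(y).\qedhere
\]
\end{proof}

\subsection{From a guide to control laws}\label{sec:machine}

Fix a guide with denominator $Q$. A \emph{memory} at time $t$ is a triple $m=(x,\nu,p)\in\cY\times\cG_t\times\cP$. It holds the rounded mean field, the current node $\nu=(y,V,W)$ and the pending moves. The memory is \emph{admissible} if
\[
\|x+hf(x,p)-y\|\le E_t,
\]
where, with $B=KL$ and $C_2=2K+3B^2+C_0$,
\[
E_1=(B+1)h,\qquad E_{t+1}=(1+Bh)E_t+h(K\tau_t+C_2\sigma).
\]
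The sequence $E_t$ is increasing, and $E_t\le Cd_t$ because $(1+Bh)^T\le e^B$. A \emph{reset} at $x$ produces a fixed memory $(x,\nu,p)$ with $\|y-x\|\le h$. Such a memory exists by (G5), and it is admissible.

The initial memory is the reset at $[Z_1]$. Given the memory $(x,\nu,p)$ at time $t$, the \emph{recommendation} to team $k$ is a fixed minimizer in the definition of $\phi^{(k)}_t(x,p^{(k)})$. After observing $Z_{t+1}$, every agent updates the memory as follows.
\begin{enumerate}
\item Let $x'=[Z_{t+1}]$ and $v=(x'-x)/h$. Let $\omega=\sum_iS^i_{t+1}\bmod Q$, summed over all agents. This is a function of $Z_{t+1}$.
\item Team $k$ \emph{passes} if $\|v^{(k)}-f^{(k)}(x,p^{(k)})\|\le\tau_t+\sigma$. In that case let $b^{(k)}=p^{(k)}$. Otherwise it \emph{fails}, and $b^{(k)}$ is a minimizer of $\|v^{(k)}-f^{(k)}(x,b)\|$ over $b\in\cP^{(k)}$.
\item If two or more teams fail, reset at $x'$ and stop. Otherwise let $o=\emptyset$ if all teams pass, and $o=(k,b^{(k)})$ if team $k$ fails. Compute $(w,\nu')=\mathsf G_t(\nu,o,\omega)$.
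\item Let $p'^{(k)}=w^{(k)}$ if team $k$ passed, and $p'^{(k)}=p^{(k)}$ if it failed. The new memory is $(x',\nu',p')$ if this is admissible, and the reset at $x'$ otherwise.
\end{enumerate}
The memory is admissible after every history. In step 4, whether team $k$ passes or fails,
\begin{equation}\label{eq:swap}
\{b^{(k)},p'^{(k)}\}=\{p^{(k)},w^{(k)}\}\quad\text{as multisets.}
\end{equation}
This identity is the precise form of the rule in Section~\ref{sec:road}.

\begin{proposition}\label{prop:impl}
Consider a guide with denominator $Q$ whose constant $C_0$ depends only on the model.
\begin{enumerate}
\item[(a)] If $Q=1$, following the recommendations is a $C\Theta$-perfect Team-Nash equilibrium.
\item[(b)] Suppose that $Q$ is $1$ or a prime larger than every $|\cS^{(k)}|$, and that $Q$ and all $|\cG_t|$ are at most $T^{q_0}$. There is $q$, depending on $q_0$ and the model, such that the following holds for $N\ge T^q$. If two teams are responsive, there is a $C\Theta$-perfect Team-Nash equilibrium. If three teams are responsive, there is a $C\Theta$-MF-MPE.
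\end{enumerate}
In each case, given $(y,V,W)\in\cG_1$, the initial reset can be chosen so that the expected cost of every team $k$ is within $C\Theta$ of $V^{(k)}$ whenever $\|[Z_1]-y\|\le h$.
\end{proposition}

The proof is in Appendix~\ref{app:impl}.

\subsection{Perfect and Markov perfect equilibria}

\begin{theorem}\label{thm:exist}
Let Assumption~\ref{as:lip} hold and let $\eta=1/T+\sqrt{T\log N/N}\le1/2$. The game has an $\varepsilon$-perfect Team-Nash equilibrium with
\[
\varepsilon\le\frac{C}{\log(1/\eta)} .
\]
Under Assumption~\ref{as:reg}, one can take $\varepsilon\le C\eta$. In particular, one can then take $\varepsilon\le C/T$ for $N\ge T^4$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:turn}, Proposition~\ref{prop:impl}(a) and~\eqref{eq:Theta}. If $N\ge T^4$, then $\eta\le3/T$.
\end{proof}

\begin{theorem}\label{thm:markov}
Let Assumption~\ref{as:lip} hold and let at least three teams be responsive. There is $q$ such that, for $N\ge T^q$, the game has an $\varepsilon$-MF-MPE with $\varepsilon\le C/\log T$. Under Assumption~\ref{as:reg}, one can take $\varepsilon\le C/T$.
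\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:turn}, Proposition~\ref{prop:impl}(b) and~\eqref{eq:Theta}, with $q\ge4$.
\end{proof}

By Proposition~\ref{prop:lower}, the order $1/T$ is optimal in both theorems.

\begin{remark}
The recursion \eqref{eq:dp1}--\eqref{eq:dp2} uses only the linear programs~\eqref{eq:phi} and minimizations over finite sets. No equilibrium of a simultaneous-move game is computed. For a fixed model, the size of the recursion is polynomial in $T$ and independent of the team sizes. The degree of the polynomial grows with the numbers of teams, states and actions.
\end{remark}

\begin{remark}
The strategies of Theorem~\ref{thm:markov} store the memory in the low-order digits of three mean fields. They need very large teams and precise observations. The strategies of Theorem~\ref{thm:exist} are the more practical ones.
\end{remark}

\section{The set of equilibrium costs}\label{sec:limit}

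We now ask what is lost by restricting teams to identical, independently randomized strategies based on the mean field. We compare with a much more permissive solution concept.

\subsection{Centralized teams with a correlation device}

At each time, a \emph{device} draws a public signal from a finite set, together with an action for every agent of every team. The law of the draw may depend on the whole history, which now includes earlier draws. At each time a deviating team may either accept its part of the draw or replace it by a joint action of its choice. It decides knowing the history, but before seeing the current draw. The device is an \emph{$\varepsilon$-perfect coarse correlated equilibrium} if no team can gain more than $\varepsilon$ in this way after any history. This is a dynamic version of the concept of Moulin and Vial~\cite{MV}. It includes every subgame-perfect equilibrium among fully informed, centralized teams with shared randomness.

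For given $T$ and team sizes, let $\cE^{\rm MP}_\varepsilon$, $\cE^{\rm TN}_\varepsilon$ and $\cE^{\rm CC}_\varepsilon$ be the sets of expected total cost vectors of $\varepsilon$-MF-MPE, $\varepsilon$-perfect Team-Nash equilibria and $\varepsilon$-perfect coarse correlated equilibria. A profile defines a device whose draws are independent across teams. Against this device, any deviation can be reproduced by a centralized deviation. Therefore
\[
\cE^{\rm MP}_\varepsilon\subset\cE^{\rm TN}_\varepsilon\subset\cE^{\rm CC}_\varepsilon\subset[-2L,2L]^K .
\]
Let $\cE^*$ be the set of all limits of points of $\cE^{\rm CC}_\varepsilon$ along sequences with $T\to\infty$, $N\to\infty$ and $\varepsilon\to0$. No relation among the three rates is imposed.

\subsection{An infinite-population recursion}

Let Assumption~\ref{as:rev} hold and use schedule (I). Then $\phi^{(k)}_t=\ell^{(k)}$, so Definition~\ref{def:guide} does not involve the team sizes. Call a node a \emph{lattice node} if the entries of $V$ and $W$ are multiples of $h^2$. Let $C_0$ be the constant of Lemma~\ref{lem:ref}. Let $\cG^*_{T+1}$ be the set of lattice nodes that satisfy (G4), and define
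\begin{align*}
\cG^*_t&=\{\text{lattice nodes supported at time $t$ by }\cG^*_{t+1}\},\\
\cE_T&=\{V:([P_0],V,W)\in\cG^*_1\text{ for some }W\}.
\end{align*}
Checking that a node is supported takes one linear feasibility problem per instruction. For a fixed model, $\cE_T$ is thus computed by polynomially many linear programs of size polynomial in $T$.

\subsection{The limit theorem}

Distances between cost vectors are taken in the maximum norm.

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{as:lip} and~\ref{as:rev} hold, and let at least two teams be responsive. There are constants $C$ and $q$ with the following properties.
\begin{enumerate}
\item[(a)] Every point of $\cE^*$ is within $1/T$ of $\cE_T$.
\item[(b)] If $N\ge T^q$, every point of $\cE_T$ is within $C/T$ of $\cE^{\rm TN}_{C/T}$.
\item[(c)] The set $\cE^*$ is nonempty, compact and convex. If $T\to\infty$, $N\ge T^q$ and $C/T\le\varepsilon\to0$, then $\cE_T$, $\cE^{\rm TN}_\varepsilon$ and $\cE^{\rm CC}_\varepsilon$ all converge to $\cE^*$ in Hausdorff distance.
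\end{enumerate}
If three teams are responsive, (b) and (c) also hold with $\cE^{\rm MP}$ in place of $\cE^{\rm TN}$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}.

\begin{remark}
Coarse correlation normally requires players to commit to a move before seeing it. The pending move supplies this commitment. A team may postpone a move that it dislikes, but it receives no further draw until it has made that move. Postponing a single move is worth only $O(1/T)$.
\end{remark}

\section{Conclusion}\label{sec:concl}

Finite-state Lipschitz games among large teams have approximate perfect equilibria without shared randomness when decisions are frequent. The equilibria come from a turn-based infinite-population dynamic program, whose values need not be continuous. When costs are revealed, two teams are responsive and the teams are polynomially large in $T$, these simple strategies attain every limiting equilibrium cost available to centralized teams with a correlation device.

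We have not settled three questions. The existence results do not cover teams of size $O(T\log T)$. We do not know whether Theorem~\ref{thm:markov} holds with only two responsive teams. We also do not know whether the logarithmic rate is necessary when Assumption~\ref{as:reg} fails.

\appendix

\section{Proof of Proposition~\ref{prop:impl}}\label{app:impl}

\subsection{The profiles}

Write $m_t=(X_t,\nu_t,p_t)$ for the memory, with $\nu_t=(Y_t,V_t,W_t)$. Write $v_t,b_t,w_t,\omega_t$ for the quantities in the update from $t$ to $t+1$. Let $\bar S=\max_k|\cS^{(k)}|$.

In case (a), each team plays its recommendation $\gamma$. In case (b), it plays
\begin{equation}\label{eq:perturb}
(1-2h)\gamma+h\gamma^{\rm unif}+h\gamma',
\end{equation}
where $\gamma^{\rm unif}$ is uniform on the actions in every state. This prescription is within $4h$ of $\gamma$. For the history-dependent profile, we take $\gamma'=\gamma$ and update the memory as in Section~\ref{sec:machine}.

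For the Markov profile, designate three responsive teams. The other teams take $\gamma'=\gamma$. Let $D$, polynomial in $T$, bound the number of memories at any time. Label the admissible memories at each time by distinct residues modulo $D$. For a probability vector $\zeta$, define
\[
\operatorname{code}(\zeta)=\bigl\lfloor\|\zeta\|_2^2/\delta\bigr\rfloor\bmod D,\qquad
\delta=\frac{\rho^2h^4}{4\bar SD}.
\]
Let $m_1$ be the reset at $[Z_1]$. We define $m_{t+1}$ from $Z_{t+1}$ alone. If the mean fields of at least two designated teams have the same code, and this code labels an admissible memory at time $t$, apply the update of Section~\ref{sec:machine} to that memory and $Z_{t+1}$. Otherwise reset at $[Z_{t+1}]$.

It remains to choose $\gamma'$ for a designated team. As $\gamma'$ varies in~\eqref{eq:perturb}, the conditional mean $\zeta$ of the team's next mean field covers a segment of Euclidean length $\lambda\ge\rho h^2/\sqrt{\bar S}$. The average of $\|\cdot\|_2^2$ at the endpoints exceeds its value at the midpoint by $\lambda^2/4\ge D\delta$. So $\|\zeta\|_2^2$ covers an interval of length $D\delta$. Choose $\gamma'$, as a function of $(t,Z_t)$, so that $\|\zeta\|_2^2=(n+\frac12)\delta$ for an integer $n$ congruent to the label of $m_t$. This defines a Markov profile.

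Under each of the three profiles, after every history, $m_t$ is admissible and $X_t=[Z_t]$.

\subsection{Probability estimates}

Fix a history at a time $t_0\le T$ and a team $k$. From $t_0$ on, the other teams follow the profile. Team $k$ either follows it too or uses a centralized deviation.

For a following team $j$, let $u^{(j)}_t$ be its recommendation. For a deviating team, let $u^{(k)}_t$ be its \emph{empirical prescription}: $u^{(k)}_t(a\mid s)$ is the fraction of its agents in state $s$ who choose $a$, with an arbitrary value at unoccupied states. Call step $t$ \emph{good} if
\begin{equation}\label{eq:good}
\|v^{(j)}_t-f^{(j)}(X_t,u^{(j)}_t)\|\le\sigma\quad\text{for all }j
\end{equation}
and, for the Markov profile, at least two designated mean fields at time $t+1$ carry the label of $m_t$.

\begin{lemma}\label{lem:conc}
If $C_1$ is large enough, and in case (b) also $q$, each step is good with probability at least $1-Ch^2$.
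\end{lemma}

\begin{proof}
Condition on the history and on the current actions of the deviating team, if there is one. The change in the number of agents of team $j$ in a given state is a sum of $N^{(j)}$ independent variables. Each is bounded by 1 and has second moment at most $Lh$. By Bernstein's inequality, for $r\le1$ the sum differs from its mean by more than $N^{(j)}hr$ with probability at most $2\exp(-Nhr^2/(4L))$. Take $r=\sqrt{12LT\log N/N}$. The bound becomes $2N^{-3}\le2h^3$, since $N\ge T$ when $\eta$ is small.

Outside these events, $(Z^{(j)}_{t+1}-Z^{(j)}_t)/h$ is within $\bar Sr$ of its conditional mean. That mean is within $4Lh$ of $f^{(j)}(Z_t,u^{(j)}_t)$. Rounding the mean fields adds an error of at most $2h+Lh^2$. This gives~\eqref{eq:good} for a suitable $C_1$. For that $C_1$ we also have $r\le\sigma\le1$, as required.

For the Markov profile, at least two designated teams follow. The next mean field $\zeta'$ of such a team satisfies $\E\|\zeta'-\zeta\|^2\le\bar S/N$, and $\bigl|\|\zeta'\|_2^2-\|\zeta\|_2^2\bigr|\le2\|\zeta'-\zeta\|$. Its code is therefore wrong with probability at most $16\bar S/(N\delta^2)$. This is at most $h^2$ for large $q$.
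\end{proof}

\begin{lemma}\label{lem:lottery}
Condition on the history at time $t$ and on the actions and next states of team $k$. Then $\omega_t$ is within $h^2$ of uniform on $\mathbb Z_Q$ in total variation, provided in case (b) that $q$ is large enough.
\end{lemma}

\begin{proof}
There is nothing to prove if $Q=1$. Otherwise some responsive team $j\ne k$ follows the profile. Let $\theta_i\le1/2$ be the probability that its agent $i$ changes state. Since $\|\Lambda^{(j)}(\cdot\mid s,a,z)\|=2|\Lambda^{(j)}(s\mid s,a,z)|$, responsiveness gives
\[
\sum_sz^{(j)}(s)\max_a|\Lambda^{(j)}(s\mid s,a,z)|\ge\rho/4 .
\]
By~\eqref{eq:perturb}, $\sum_i\theta_i\ge Nh^2\rho/(4|\cA^{(j)}|)$.

Let $n$ be a nonzero residue. Since $Q$ is a prime larger than $\bar S$, we have $1-\cos(2\pi n(s'-s)/Q)\ge8/Q^2$ for all states $s'\ne s$. Two independent copies of $S^i_{t+1}$ differ with probability at least $2\theta_i(1-\theta_i)\ge\theta_i$. Hence the $n$th Fourier coefficient of the law of $S^i_{t+1}$ has squared modulus at most $1-8\theta_i/Q^2$.

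By conditional independence, every nontrivial Fourier coefficient of the law of $\omega_t$ has modulus at most $\exp(-Nh^2\rho/(|\cA^{(j)}|Q^2))$. The total variation distance is at most $Q$ times this number, which is at most $h^2$ for large $q$.
\end{proof}

\subsection{Pathwise estimates}

\begin{lemma}\label{lem:track}
At a good step, every following team passes, no reset occurs, and for all $j$,
\begin{equation}\label{eq:fit}
\|f^{(j)}(X_t,u^{(j)}_t)-f^{(j)}(X_t,b^{(j)}_t)\|\le\tau_t+3\sigma .
\end{equation}
\end{lemma}

\begin{proof}
At a good step the update is applied to $m_t$. We use the notation of Section~\ref{sec:machine}. A following team passes, by~\eqref{eq:phi} and~\eqref{eq:good}. So at most one team fails. For a failing team, the net property and~\eqref{eq:good} give $\|v^{(j)}-f^{(j)}(x,b^{(j)})\|\le\sigma+Lh\le2\sigma$. Thus every team satisfies
\[
\|v^{(j)}-f^{(j)}(x,b^{(j)})\|\le\tau_t+2\sigma,
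\]
and~\eqref{eq:fit} follows.

Let $e=x+hf(x,p)-y$ and $e'=x'+hf(x',p')-y'$. By~\eqref{eq:swap}, $f(x,b)+f(x,p')=f(x,p)+f(x,w)$. Hence
\begin{align*}
e'-e={}&h[v-f(x,b)]+h[f(x',p')-f(x,p')]\\
&+h[f(x,w)-f(y,w)]-[y'-y-hf(y,w)].
\end{align*}
We have $\|x'-x\|\le2Bh$ by~\eqref{eq:good}, and $\|x-y\|\le E_t+Bh$ by admissibility. Together with (G1), these give
\[
\|e'\|\le E_t+hK(\tau_t+2\sigma)+2B^2h^2+Bh(E_t+Bh)+C_0h^2\le E_{t+1}.
\]
So the new memory is admissible.
\end{proof}

From now on we omit the index $k$ from $\ell,g,\phi,u,b,w,p,V,W$. Define
\[
I=h\sum_{t=t_0}^T\ell(X_t,u_t)+g(X_{T+1}),\qquad
\tilde I=h\sum_{t=t_0}^T\phi_t(Y_t,w_t)+g(Y_{T+1}).
\]

\begin{lemma}\label{lem:cost}
If all steps from $t_0$ on are good, then $I\ge\tilde I-C\Theta$. If in addition team $k$ follows the profile, then $|I-\tilde I|\le C\Theta$.
\end{lemma}

\begin{proof}
We make three replacements. First, \eqref{eq:fit} and Lemma~\ref{lem:phi}(a) give
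\[
\ell(X_t,u_t)\ge\phi_t(X_t,b_t)-3R_t\sigma .
\]
If team $k$ follows, then $b_t=p_t$ and $\ell(X_t,u_t)=\phi_t(X_t,b_t)$.

Second, we replace $b_t$ by $w_t$. By~\eqref{eq:swap} and summation by parts,
\begin{align*}
\sum_{t=t_0}^T\bigl[\phi_t(X_t,b_t)-\phi_t(X_t,w_t)\bigr]
&=\sum_{t=t_0}^T\bigl[\phi_t(X_t,p_t)-\phi_t(X_t,p_{t+1})\bigr]\\
&=\phi_{t_0}(X_{t_0},p_{t_0})-\phi_T(X_T,p_{T+1})\\
&\quad+\sum_{t=t_0}^{T-1}\bigl[\phi_{t+1}(X_{t+1},p_{t+1})-\phi_t(X_t,p_{t+1})\bigr].
\end{align*}
The two boundary terms are each bounded by $L$. By Lemma~\ref{lem:phi}(b,c), each term of the last sum has absolute value at most $R_t(\tau_{t+1}-\tau_t)+2BL(1+2R_t)h$.

Third, we replace $X_t$ by $Y_t$. Since $\|X_t-Y_t\|\le Cd_t$, this changes $\phi_t$ by at most $C(1+R_t)d_t$ and $g$ by at most $Cd_{T+1}$.

Multiply the errors in the running costs by $h$ and sum. As $h\le\sigma\le d_t\le d_{T+1}$, the total error is at most $C\Theta$.
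\end{proof}

\subsection{Completion of the proof}

The expected cost of team $k$ from the fixed history is $\E I+O(h)$. The error comes from rounding and from~\eqref{eq:perturb}.

Suppose that team $k$ deviates. Let $\tilde o_t=\emptyset$ if it passes at step $t$ and $\tilde o_t=(k,b_t)$ if it fails, whatever the other teams do. Put $(w_t,\tilde\nu_{t+1})=\mathsf G_t(\nu_t,\tilde o_t,\omega_t)$. By Lemma~\ref{lem:track}, this agrees with the actual update at every good step. It also defines $\tilde I$ on every path.

The instruction $\tilde o_t$ is determined by the conditioning in Lemma~\ref{lem:lottery} and by $[Z_{t+1}]^{(k)}$. We choose the rounding map to act on each team separately, so that the latter is also determined by that conditioning. Lemma~\ref{lem:lottery} and (G3) then give
\[
\E\bigl[h\phi_t(Y_t,w_t)+\tilde W_{t+1}-W_t\bigr]\ge-Ch^2 .
\]
By Lemma~\ref{lem:conc}, $\E|\tilde W_{t+1}-W_{t+1}|\le Ch^2$. Summing over $t$ and using (G4), we obtain $\E\tilde I\ge W_{t_0}-Ch$. All steps are good with probability at least $1-Ch$, and $I$ and $\tilde I$ are bounded. By Lemma~\ref{lem:cost}, the expected cost of the deviation is at least $W_{t_0}-C\Theta$.

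Suppose instead that team $k$ follows. Repeat the argument with $\tilde o_t=\emptyset$, using (G2) and the two-sided bound of Lemma~\ref{lem:cost}. The expected cost is within $C\Theta$ of $V_{t_0}$.

Since $V_{t_0}\le W_{t_0}+h$, a deviation gains at most $C\Theta$. For the last claim of the proposition, let the reset at time 1 select the given node whenever $\|[Z_1]-y\|\le h$. \qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We first turn an equilibrium of a much finer and larger game into a guide.

\begin{lemma}\label{lem:ref}
Under Assumption~\ref{as:rev}, there is $C_0$, depending only on the model, with the following property. For every $T$ and every $J\in\cE^*$, there is a guide of lattice nodes such that $\cG_1$ contains a node $([P_0],V,W)$ with $V$ within $h$ of $J$.
\end{lemma}

\begin{proof}
Choose a reference game with $T'\ge T^2$ steps and smallest team size $N'$, together with an $h^2$-perfect coarse correlated equilibrium whose cost vector is within $h/2$ of $J$. By the definition of $\cE^*$, we may take $N'$ as large as we wish. Denote the mean field of this game by $Z'_n$. Put $n_t=1+\lfloor(t-1)T'/T\rfloor$, and call the steps $n_t\le n<n_{t+1}$ \emph{batch $t$}. Its duration $(n_{t+1}-n_t)/T'$ is within $h^2$ of $h$.

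\emph{Nodes.} For a history at time $n_t$, let $\hat V^{(k)}$ be the remaining expected cost of team $k$ in equilibrium. Let $\hat W^{(k)}$ be the minimum of this cost over its deviations. Then $0\le\hat V^{(k)}-\hat W^{(k)}\le h^2$. Associate with the history the lattice node $([Z'_{n_t}],V,W)$, where $V$ and $W$ round $\hat V$ and $\hat W$ to the nearest multiples of $h^2$. Let $\cG_t$ be the set of these nodes.

Add to $\cG_1$ a root node with $y=[P_0]$, whose values round the expectations of $\hat V$ and $\hat W$ over the initial states. Its $V$ is within $h$ of $J$. Condition (G4) holds because $g^{(k)}$ is Lipschitz. Condition (G5) holds for large $N'$, because a history may end in any configuration of states.

\emph{Transitions.} For each node, fix one history that produces it. For the root, draw the initial states at random instead. Under instruction $\emptyset$, run batch $t$ according to the device. Under instruction $(k,b)$, let team $k$ replace the draw at every step by independent actions with prescription $b$. The next node is the node of the resulting history.

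Let $u^{(j)}_n$ be the empirical prescription of team $j$ at step $n$, except that $u^{(k)}_n=b$ under instruction $(k,b)$. Let $w^{(j)}$ be a point of $\cP^{(j)}$ nearest to the average of $u^{(j)}_n$ over the batch. In particular, $w^{(k)}=b$ under instruction $(k,b)$.

The process
\[
M_n=Z'_n-Z'_{n_t}-\frac1{T'}\sum_{m=n_t}^{n-1}f(Z'_m,u_m),\qquad n_t\le n\le n_{t+1},
\]
is a martingale. Each coordinate of each increment has variance at most $L/(T'N')$. By Doob's inequality, $\E\max_n\|M_n\|^2\le C/N'$. Let $F$ be the event that $\max_n\|M_n\|\le h^2$ and, for the root, that $\|Z'_1-P_0\|\le h^2$. For large $N'$, it has probability at least $1-h^2$ at every node and under every instruction.

On $F$, we have $\|Z'_n-y\|\le Ch$ throughout the batch. Since $f$ and $\ell^{(j)}$ are Lipschitz, and affine in the prescription, on $F$ we obtain
\begin{equation}\label{eq:batch}
y'=y+hf(y,w)+O(h^2),\qquad
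\frac1{T'}\sum_{n=n_t}^{n_{t+1}-1}\ell^{(j)}(Z'_n,u^{(j)}_n)=h\ell^{(j)}(y,w^{(j)})+O(h^2).
\end{equation}
Define the transition of the guide as the law of $(w,\nu')$ conditional on $F$. Then (G1) holds.

The normalized sum in~\eqref{eq:batch} has the same expectation as the cost of team $j$ over the batch. Under $\emptyset$, $\hat V^{(j)}$ equals the expected batch cost plus the expected next value of $\hat V^{(j)}$. Under $\emptyset$ or $(k,b)$, $\hat W^{(k)}$ is at most the expected batch cost plus the expected next value of $\hat W^{(k)}$. This is because playing the batch in this way and then continuing optimally is an available deviation. Conditioning on $F$ and rounding change these expectations by $O(h^2)$. Since $\phi^{(j)}_t=\ell^{(j)}$, (G2) and (G3) follow from~\eqref{eq:batch}.
\end{proof}

We now prove the theorem. The set $\cE^*$ is nonempty by Theorem~\ref{thm:exist} and the boundedness of costs. It is closed by a diagonal argument, and hence compact.

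(a) By backward induction, every guide of lattice nodes with constant $C_0$ satisfies $\cG_t\subset\cG^*_t$. So (a) follows from Lemma~\ref{lem:ref}. It also follows that the sets $\cG^*_t$ satisfy (G5) and form a guide.

(b) The sizes of the sets $\cG^*_t$ are polynomial in $T$. Choose a prime $Q>\bar S$, polynomial in $T$, with $Q\ge T^2|\cP|\max_t|\cG^*_t|$. Round each transition law to one with denominator $Q$, without enlarging its support. This changes it by at most $h^2$ in total variation. The result is a guide whose constant still depends only on the model. Apply Proposition~\ref{prop:impl}(b) with $q\ge4$, so that $\Theta\le C/T$, and with the node $([P_0],V,W)$ for the given $V\in\cE_T$. By Chebyshev's inequality, $\|[Z_1]-[P_0]\|\le h$ with probability at least $1-Ch$. The expected cost vector of the equilibrium is therefore within $C/T$ of $V$. With three responsive teams, the equilibrium is Markov.

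(c) By boundedness and the definition of $\cE^*$, the largest distance from a point of $\cE^{\rm CC}_\varepsilon$ to $\cE^*$ tends to zero. The same holds for its subsets $\cE^{\rm TN}_\varepsilon$ and $\cE^{\rm MP}_\varepsilon$, and by (b) for $\cE_T$. Parts (a) and (b) give the approximation in the other direction.

Finally, let $J,J'\in\cE^*$ and $\alpha\in[0,1]$. By (a) and (b), both points are within $O(1/T)$ of costs of $C/T$-perfect equilibria of the same game. Let a device use its first public signal to choose between these two equilibria, with probabilities $\alpha$ and $1-\alpha$. A team could gain at most $C/T$ even if it saw this signal in advance. The device is thus a $C/T$-perfect coarse correlated equilibrium. Letting $T\to\infty$ gives $\alpha J+(1-\alpha)J'\in\cE^*$. \qed

\end{document}
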